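# Individual secrecy without local randomness in the two-way wiretap channel with non-adaptive encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies individual secrecy in the finite-alphabet two-way wiretap channel when the encoders are non-adaptive and have little or no local randomness, so that each message must be hidden by the other. Firstly, the capacity region of deterministic codes is found whenever the eavesdropper is degraded with respect to both users, common-output channels included. Secondly, we consider *separating* eavesdroppers, whose output law determines the letter of user 2 once the letter of user 1 is fixed. If such an eavesdropper is stronger than user 1 by a constant factor in mutual information, deterministic codes can give two positive rates only if her channel contains addition modulo a prime. Thirdly, separating common-output channels with positive transition probabilities fall into exactly three classes. The leakage of deterministic codes with two positive rates can be zero; or it can be any function growing faster than $\sqrt n$ but cannot be $O(\sqrt n)$; or it must be linear in $n$. In particular, on one third of all binary common-output channels, deterministic codes have positive rates under weak secrecy and none under strong secrecy. Finally, allowing unlimited randomness, we determine when individual secrecy causes no rate loss, for degraded eavesdroppers and for the modulo-2 channel.

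## I. Introduction

Secrecy over a noisy channel is usually paid for with randomness. In Wyner's scheme [1], the sender mixes the message with random bits that use up the capacity of the eavesdropper. The number of bits needed by a single sender was studied in [2], [3], and [4] showed that other messages of the same sender can take their place.

In the two-way channel of Shannon [5], two users transmit to each other at the same time. Its wiretap version was first studied under *joint secrecy*, which protects the pair of messages. Achievable regions were given by Tekin and Yener [6] and El Gamal et al. [7] for *weak secrecy*, where the leakage is $o(n)$. Pierrot and Bloch [8] treated *strong secrecy*, where the leakage tends to zero.

Qi, Dai and Tang [9] introduced *individual secrecy* for this channel, which protects each message separately. They gave a general inner bound and outer bounds, including one for common-output and degraded channels. Hayashi and Chen [10] proved an inner bound under strong individual secrecy and found the capacity region of finite-field additive channels with a noisier eavesdropper. Adaptive codes are treated in [11], [12], and [12] also gives a non-adaptive converse for a binary family under one-sided secrecy. The general schemes in all these papers use stochastic encoders.

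However, the XOR example of [9] needs no randomness at all. Each message is a one-time pad for the other, and no rate is lost. Indeed, the encoders of [9] are defined as deterministic maps, although the achievability proof there randomizes them. This raises the question of how far the XOR example extends. On which channels can two separately encoded messages hide each other, at what rates, and with how much leakage? To our knowledge this has not been studied.

We prove the following for finite alphabets and non-adaptive codes.

1. Deterministic codes are confined to independent inputs, each of which is independent of the eavesdropper's output. This gives their capacity region for the common-output and degraded classes of [9] (Theorem 1).
2. Suppose the eavesdropper is separating and is stronger than user 1 by a constant factor. Unless her channel contains addition modulo a prime, two positive rates require a linear amount of leakage or randomness (Theorem 3). This rests on a structure theorem for arbitrary codes (Theorem 2).
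3. For separating common-output channels with positive transition probabilities, we determine the least possible order of the leakage at positive rates. It is zero, just above $\sqrt n$, or linear (Theorem 4).
4. For stochastic encoders and a degraded eavesdropper, we identify the maximal points of Shannon's region that survive the secrecy constraint (Corollary 1). We also find the exact range of noise levels in which the modulo-2 channel has no rate loss (Corollary 3). This corrects [9, Theorem 2].

Section II describes the model. Section III states the main results, and Section IV applies them to binary and Latin-square channels. Section V concludes. The longer proofs are in the appendices.

## II. System Model

All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. The channel $p(y_1,y_2,z|x_1,x_2)$ is memoryless. User $j$ sends $X_j$ and receives $Y_j$, and the eavesdropper receives $Z$. We write $V(z|x_1,x_2)$ for her channel and put
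$$f(x_1,x_2)=V(\cdot\,|x_1,x_2).$$
Thus $f$ is a table whose entries are probability distributions. The eavesdropper is *degraded* if $Z$ is a stochastically degraded version of $Y_1$ and also of $Y_2$. The *common-output* case $Y_1=Y_2=Z$ is an example.

The messages $W_1,W_2$ are independent and uniform on $\mathcal W_1,\mathcal W_2$. User $j$ forms $X_j^n$ from $W_j$ and independent private randomness, and decodes from $(X_j^n,Y_j^n)$. As in [9], encoders do not use past outputs. A code is *deterministic* if each $X_j^n$ is a function of $W_j$.

**Definition 1.** A sequence of codes *achieves* $(R_1,R_2)$ if both average error probabilities tend to zero and $\liminf\frac1n\log|\mathcal W_j|\ge R_j$ for $j=1,2$. It has *weak* individual secrecy if $I(W_j;Z^n)=o(n)$ for $j=1,2$, and *strong* individual secrecy if both terms tend to zero. The set of pairs achieved by deterministic codes with weak individual secrecy is denoted by $\mathcal C_d$.

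We count leakage and randomness together in the *cost*
$$L_n=\sum_{j=1}^2\big[I(W_j;Z^n)+H(X_j^n|W_j)\big].$$
For a deterministic code, $L_n$ is the total individual leakage. For every code,
$$I(X_1^n;Z^n)+I(X_2^n;Z^n)\le L_n. \tag{1}$$

**Definition 2.**

- An input distribution is *balanced* if $X_1,X_2$ are independent and $I(X_1;Z)=I(X_2;Z)=0$.
- $V$ is *separating* if $f(x_1,\cdot)$ is injective for every $x_1$.
- $V$, or $f$, *contains a modulo-$p$ channel* if there are a prime $p$, letters $a_0,\dots,a_{p-1}\in\mathcal X_1$ and $b_0,\dots,b_{p-1}\in\mathcal X_2$, and distinct values $v_0,\dots,v_{p-1}$ such that
$$f(a_i,b_j)=v_{i+j \bmod p}\quad\text{for all } i,j.$$

A modulo-$p$ channel gives secrecy at no cost, through the common linear code of Körner and Marton [13].

**Lemma 1.** Suppose $V$ contains a modulo-$p$ channel. Let $X_1,X_2$ be independent and uniform on its letters, and let $R=\min\{I(X_1;Y_2|X_2),I(X_2;Y_1|X_1)\}$. Then deterministic codes achieve $(R,R)$ with $L_n=0$.

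*Proof.* Assume $R>0$. Let $W_j\in\mathbb F_p^k$ with $k=\lfloor (nR-n^{2/3})/\log p\rfloor$. User $j$ sends the letters indexed by $W_jG+s_j$, where $G\in\mathbb F_p^{k\times n}$ and $s_j\in\mathbb F_p^n$. The law of $Z^n$ depends on the messages only through $W_1+W_2$, which is independent of each of them. Hence $L_n=0$.

Now choose $G,s_1,s_2$ uniformly at random. The two transmitted words and any one competing word are then independent and uniform. The usual random coding argument gives vanishing average error, so some fixed choice has vanishing error. ∎

## III. Individual secrecy without local randomness

We first treat degraded eavesdroppers. We then give a structure theorem and apply it to stronger eavesdroppers and to common-output channels.

### A. The capacity region for a degraded eavesdropper

Consider the rectangles
$$0\le R_1\le I(X_1;Y_2|X_2),\qquad 0\le R_2\le I(X_2;Y_1|X_1). \tag{2}$$
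Their convex hull over all independent inputs is Shannon's non-adaptive region $\mathcal R$. Let $\mathcal R_b$ be their convex hull over balanced inputs.

**Theorem 1.** On every channel, a pair achieved with $\liminf L_n/n=0$ lies in $\mathcal R_b$. If the eavesdropper is degraded, then $\mathcal C_d=\mathcal R_b$.

*Proof.* See Appendix B. ∎

**Remark 1.** The outer bound [9, Theorem 4] allows dependent inputs. Loss of independence in single-letterization is also the obstacle named in [10, Remark 1]. We keep independence by revealing only $o(n)$ input letters. This is a form of the wringing method of Dueck and Ahlswede [14], [15], with randomly chosen coordinates as in [16].

The proof also covers encoders with unlimited randomness when no rate may be lost. Call a point of $\mathcal R$ *maximal* if no other point of $\mathcal R$ is at least as large in both coordinates.

**Corollary 1.** Let the eavesdropper be degraded. A maximal point of $\mathcal R$ is achieved by stochastic codes with weak individual secrecy if and only if it lies in $\mathcal R_b$.

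*Proof.* See Appendix B. ∎

### B. A structure theorem

Let $S_r$ be a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $r$ and is independent of everything else. For a vector $B$ and a random set $S$, the symbol $B_S$ denotes the pair $(S,(B_i)_{i\in S})$.

**Theorem 2.** Let $f$ be a map on $\mathcal X_1\times\mathcal X_2$ such that every $f(x_1,\cdot)$ is injective. Fix $\rho>0$ and $t<1$. Suppose that, for infinitely many $n$, there are independent $A\in\mathcal X_1^n$ and $B\in\mathcal X_2^n$ such that, with $F=(f(A_i,B_i))_{i\le n}$,
$$I(A;F)+I(B;F)=o(n),\qquad H(B)\ge\rho n,\qquad H(B|B_{S_t})=o(n). \tag{3}$$
Then $f$ contains a modulo-$p$ channel.

*Proof.* See Appendix C. ∎

The last condition in (3) says that $B$ corrects some fixed fraction of erasures, however small. It cannot be dropped, since uniform inputs to any Latin square of order at least two satisfy the other two conditions.

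The proof stacks many independent copies of $B$. Near the erasure threshold, two stacks compatible with the same observations differ by a permutation of the letters in each coordinate. These permutations can be predicted from a few coordinates. Secrecy then forces them to act on the output in the same way for all relevant letters of user 1, and a cycle of such a permutation gives the modulo-$p$ channel.

**Remark 2.** The argument was suggested by the commutator obstruction to good non-abelian group codes [17]. Groups were extracted from exact entropy identities by Matúš [18]. Here no algebraic structure is assumed, and the identities hold only up to $o(n)$. We also use conditionally independent copies, as in [19], and the area identity for erasure channels [20].

### C. A stronger eavesdropper

Suppose that there is $t<1$ with
$$I(X_2;Y_1|X_1=x_1)\le t\,I(X_2;Z|X_1=x_1) \tag{4}$$
for every $x_1$ and every law of $X_2$. This holds if $Y_1$ is obtained from $Z$ through a channel with positive entries, since such a channel is a degraded erasure channel. Eavesdroppers of this kind are the motivation given in [9] for individual secrecy.

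Call the receivers *faithful* if, for each user and each of that user's letters, distinct letters of the other user give distinct laws of the received symbol.

**Theorem 3.** Let $V$ be separating and let (4) hold. If $V$ contains no modulo-$p$ channel, then every sequence of codes achieving $R_2>0$ has $\liminf L_n/n>0$. If the receivers are also faithful, then $\mathcal C_d$ contains a pair of positive rates if and only if $V$ contains a modulo-$p$ channel.

*Proof.* See Appendix D. ∎

This leads to a classification of all eavesdroppers, separating or not.

**Corollary 2.** For an arbitrary $V$, the following are equivalent.

1. For every choice of faithful receivers, $\mathcal C_d$ contains a pair of positive rates.
2. $V$ contains a modulo-$p$ channel, or the table $f$ has both a row with a repeated entry and a column with a repeated entry.

*Proof.* If $f(a,b)=f(a,b')$ with $b\ne b'$, user 2 can signal with $b,b'$ without leakage while user 1 sends $a$. Time sharing and Lemma 1 therefore show that 2 implies 1.

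If 2 fails, then $V$ contains no modulo-$p$ channel and, after exchanging the users if necessary, is separating. Let $Y_2=X_1$, and let $Y_1$ be $Z$ erased with probability $1/2$. These receivers are faithful and satisfy (4), so 1 fails by Theorem 3. ∎

### D. The order of the leakage on common-output channels

When $Y_1=Y_2=Z$, both bounds in (2) equal $I(X_1,X_2;Z)$ for balanced inputs. Theorem 1 gives
$$\mathcal C_d=[0,C]^2,\qquad C=\max_{\text{balanced}}I(X_1,X_2;Z).$$

**Theorem 4.** Let $Y_1=Y_2=Z$, and let $V$ be separating with all entries positive. Exactly one of the following holds.

1. $V$ contains a modulo-$p$ channel. Then deterministic codes achieve two positive rates with $L_n=0$.
2. $V$ contains no modulo-$p$ channel and $C>0$. Then every sequence of codes achieving $R_2>0$ has $L_n/\sqrt n\to\infty$. Conversely, for every sequence $\omega_n\to\infty$, deterministic codes achieve $(C,C)$ with $L_n\le\omega_n\sqrt n$ for large $n$.
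3. $C=0$. Then every sequence of codes achieving $R_2>0$ has $\liminf L_n/n>0$.

*Proof.* See Appendix D. ∎

**Remark 3.** With free randomness, weak secrecy can usually be made strong at no loss of rate [21]. Here too, stochastic codes achieve $(C,C)$ with strong individual secrecy [10, Theorem 1]. In case 2, however, $O(\sqrt n)$ random bits do not suffice for any pair of positive rates. The failure of particular capacity-based codes to be strongly secure is studied in [22]. Theorem 4 applies to all non-adaptive codes.

## IV. Binary input channels and Latin-square channels

### A. Binary input channels with a common output

*1) The three noiseless channels of [9].* The XOR channel has $C=1$.

On the multiplying channel, a balanced input with $P(X_1=0)>0$ forces $Z=0$. If instead $X_1$ is constant, then $I(X_1,X_2;Z)=I(X_2;Z)=0$. On the integer adder channel, a balanced input gives
$$\operatorname{Var}Z=\operatorname{Cov}(X_1,Z)+\operatorname{Cov}(X_2,Z)=0.$$
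So $C=0$ for both channels. The positive rates found for them in [9] need randomness at a positive rate.

*2) Noisy channels with binary output.* Put $v_{ab}=V(1|a,b)\in(0,1)$ and $q_j=P(X_j=1)$. If both inputs are nonconstant, balance means
$$(1-q_2)(v_{00}-v_{10})=q_2(v_{11}-v_{01}),\qquad (1-q_1)(v_{00}-v_{01})=q_1(v_{11}-v_{10}).$$
Equivalently, $v_{ab}=P(Z=1)+\kappa(a-q_1)(b-q_2)$ for some $\kappa$.

Hence $C>0$ exactly when $v_{00},v_{11}$ are both larger, or both smaller, than each of $v_{01},v_{10}$. These are 8 of the 24 orderings of the four numbers. Such a channel is separating for either labelling of the users. It contains a modulo-2 channel only if $v_{00}=v_{11}$ and $v_{01}=v_{10}$.

Thus case 2 of Theorem 4 occupies one third of the cube $(0,1)^4$ by volume. For example, $(v_{00},v_{01},v_{10},v_{11})=(0.6,0.3,0.3,0.9)$ gives $q_1=q_2=1/3$ and
$$C=1-\tfrac49h(0.6)-\tfrac49h(0.3)-\tfrac19h(0.9)\approx0.125.$$
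For deterministic codes, the region is $[0,C]^2$ under weak secrecy and $\{(0,0)\}$ under strong secrecy.

### B. The modulo-2 channel

Let $Y_1,Y_2,Z$ be $X_1\oplus X_2$ observed through binary symmetric channels with crossover probabilities $\varepsilon_1,\varepsilon_2,\varepsilon_z\in[0,\frac12)$. Then
$$\mathcal R=[0,1-h(\varepsilon_2)]\times[0,1-h(\varepsilon_1)].$$
Put $\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$.

**Corollary 3.** If $\varepsilon_z\ge\varepsilon$, then $\mathcal C_d=\mathcal R$. Otherwise $\mathcal C_d=[0,1-h(\varepsilon)]^2$. Stochastic codes achieve all of $\mathcal R$ with weak individual secrecy if and only if $\varepsilon_z\ge\varepsilon$ or $\varepsilon_1=\varepsilon_2$.

*Proof.* See Appendix E. ∎

In [9, Theorem 2] the whole of $\mathcal R$ is claimed for all noise levels. The calculation there omits the positive-part terms of [9, Theorem 1]. Achievability with stochastic codes against a noisier eavesdropper is already in [9], [10].

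### C. Latin-square channels

Let $Z=\Lambda(X_1,X_2)$, where $\Lambda$ is a Latin square of order $2^m$ with $m\ge3$. Let $Y_1=Y_2$ be $Z$ erased with probability $\varepsilon$. With uniform inputs, the single-letter entropies do not depend on $\Lambda$, and the inner bound of [9] gives each user $(1-2\varepsilon)m$ for $\varepsilon<\frac12$.

If $\Lambda$ is the addition table of $\mathbb F_2^m$, Lemma 1 applied to each bit gives $\mathcal C_d=[0,(1-\varepsilon)m]^2$.

On the other hand, for every order $q\notin\{4,6\}$ there is a Latin square with no subsquare of order $2,\dots,q-1$ [23]. Such a square of order $2^m$ contains no modulo-$p$ channel. Theorem 3, applied to each user, gives
$$\mathcal C_d=\{(0,0)\}\quad\text{for every }\varepsilon>0,$$
although $\mathcal C_d=[0,m]^2$ at $\varepsilon=0$.

## V. Conclusion

We studied when two separately encoded messages can hide each other under non-adaptive coding. Against a degraded eavesdropper, balanced inputs give the exact region. Against a separating eavesdropper who satisfies (4), modular addition is necessary. On separating common-output channels with positive transition probabilities, modular addition is necessary and sufficient for strong secrecy at positive rates without randomness.

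We do not know whether Theorems 2–4 hold without the separation assumption. The exact rates against a general stronger eavesdropper, and the effect of adaptive encoders, also remain open.

## Appendix A. Conditioning on a few coordinates

When a code is given, we write $A=X_1^n$, $B=X_2^n$, $Z=Z^n$ and $F=(f(A_i,B_i))_i$. In the converse proofs, limits are taken along an infinite set of lengths, which we thin out when needed.

**Lemma 2.** For any finite-valued random vector $A$, any finite-valued $K$, and $0\le r_0<r_1\le1$,
$$\int_{r_0}^{r_1}\sum_iI(A_i;K|A_{S_r})\,dr\le I(A_{S_{r_1}};K)-I(A_{S_{r_0}};K)\le I(A;K). \tag{5}$$
Consequently, for $0<s\le1$,
$$\sum_iI(A_i;K)\le\sum_iI(A_i;A_{S_s})+\frac{I(A;K)}s. \tag{6}$$

*Proof.* Give each index its own inclusion probability. Then $I(A_S;K)$ is affine in the $i$th probability, with slope
$$I(A_i;K|A_{S\setminus\{i\}})\ge I(A_i;K|A_S).$$
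Summing over $i$ and integrating gives (5). For (6), average the bound
$$I(A_i;K)\le I(A_i;A_{S_s})+I(A_i;K|A_{S_r})$$
over $r\in[0,s]$, sum over $i$, and use (5). ∎

Call a sequence of random vectors $A$ *stable* if
$$\lim_{s\to0}\limsup_n\frac1n\sum_iI(A_i;A_{S_s})=0.$$
By (6), a stable sequence has the property
$$I(A;K)=o(n)\ \Longrightarrow\ \sum_iI(A_i;K)=o(n). \tag{7}$$

**Lemma 3.** Let $A,B$ be independent for each $n$. Along a subsequence there is $U=(A_S,B_{S'})$, with independent random sets $S,S'$, such that $H(U)=o(n)$, the vectors $A,B$ are independent given $U$, and
$$\lim_{s\to0}\limsup_n\frac1n\sum_i\big[I(A_i;A_{S_s}|U)+I(B_i;B_{S_s}|U)\big]=0. \tag{8}$$
Moreover, if sets $\mathcal U_n$ satisfy $\liminf P(U\in\mathcal U_n)>0$, there are $u_n\in\mathcal U_n$ such that $A$ and $B$, conditioned on $U=u_n$, are stable.

*Proof.* The functions
$$g_n(r)=\frac1n\sum_i\big[H(A_i|A_{S_r})+H(B_i|B_{S_r})\big]$$
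are uniformly bounded and nonincreasing. Pass to a subsequence on which $g_n(r)\to g(r)$ for all rational $r\in(0,1]$. Choose $r_n\to0$ so slowly that $g_n(r_n)\to g(0+)$, and let $S,S'$ have density $r_n$. Then
$$H(U)\le2nh(r_n)+nr_n\log(|\mathcal X_1||\mathcal X_2|)=o(n).$$
Conditional independence holds because the two parts of $U$ are formed separately from $A$ and $B$.

For rational $s\le\frac12$ and large $n$, the normalized sum in (8) is at most $g_n(r_n)-g_n(2s)$. This tends to $g(0+)-g(2s)$, which proves (8).

Let $\sigma_n(s,u)$ be the same normalized sum conditioned on $U=u$. Choose $s_l>0$ with $\limsup_nE\sigma_n(s_l,U)\le4^{-l}$. If $l_n\to\infty$ slowly enough, then
$$\Sigma_n(U)=\sum_{l=1}^{l_n}2^l\sigma_n(s_l,U)$$
has mean at most 2 for large $n$. By Markov's inequality, there are a constant $M$ and values $u_n\in\mathcal U_n$ with $\Sigma_n(u_n)\le M$. Hence $\limsup_n\sigma_n(s,u_n)\le M2^{-l}$ for all $s\le s_l$, which is stability. ∎

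## Appendix B. Proof of Theorem 1 and Corollary 1

### A. Proof of the achievability

Fix a balanced input, and let $\pi$ be the law of its output at the eavesdropper. Let $I_1,I_2$ be the two bounds in (2), and let $I_e$ be the mutual information between the input pair and that output. Balance and degradedness give $I_1,I_2\ge I_e$.

Take $\Delta_n=o(n)$ with $\Delta_n/\sqrt n\to\infty$. For user $j$, draw $M_j=\lceil2^{nI_j-\Delta_n}\rceil$ i.i.d. codewords. Decode by comparing the information density with $nI_j-\Delta_n/2$. By Chebyshev's inequality and the union bound, the average error is at most $O(n/\Delta_n^2)+2^{-\Delta_n/2}$, which tends to zero.

We bound the leakage as in [24]. Let $B(w)$ be the codewords of user 2, and put $\imath=\log[V^n(Z|A,B)/\pi^n(Z)]$. Averaging over codebooks,
$$
\begin{aligned}
E\,I(W_1;Z)&\overset{(a)}\le E\log\frac{\sum_wV^n(Z|A,B(w))}{M_2\,\pi^n(Z)}
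\overset{(b)}\le E\log\Big(1+\frac{2^{\imath}}{M_2}\Big)\\
&\le1+E[\imath-\log M_2]^+\overset{(c)}\le\Delta_n+O(\sqrt n).
\end{aligned}
$$
Here (a) replaces the true output law by $\pi^n$. Step (b) is Jensen's inequality over the codewords that were not sent; by balance, each contributes $\pi^n(Z)$ on average. Step (c) holds because $\imath$ has mean $nI_e\le nI_2$ and variance $O(n)$.

The same bound holds for $W_2$. By Markov's inequality, some fixed codebooks have vanishing error and
$$L_n\le7\Delta_n\quad\text{for large }n. \tag{9}$$
Time sharing gives the whole of $\mathcal R_b$.

### B. Proof of the converse

By (1), along a subsequence,
$$I(A;Z)+I(B;Z)=o(n). \tag{10}$$
This is the only consequence of secrecy that we use.

Take $U$ from Lemma 3. Since $H(U)=o(n)$, (10) also holds conditionally on $U$. Apply (6) with $K=Z$ for each value of $U$, average, and use (8). This gives
$$\sum_i\big[I(A_i;Z_i|U)+I(B_i;Z_i|U)\big]=o(n). \tag{11}$$
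Also,
$$
\begin{aligned}
nR_1&\overset{(a)}\le I(A;Y_2^n|B)+o(n)\overset{(b)}\le I(A;Y_2^n|B,U)+o(n)\\
&\overset{(c)}\le\sum_iI(A_i;Y_{2i}|B_i,U)+o(n),
\end{aligned}
$$
where (a) is Fano's inequality, (b) uses $H(U)=o(n)$, and (c) holds because the channel is memoryless. The symmetric bound holds for $R_2$.

For a uniformly random index $i$, the law of $(A_i,B_i)$ given $(U,i)$ is a random point of the compact set of product distributions. Let $\mu$ be a subsequential weak limit of its distribution. By (11) and continuity, $\mu$ is supported on balanced inputs. The rates are at most the $\mu$-averages of the two bounds in (2). Hence $(R_1,R_2)\in\mathcal R_b$. ∎

### C. Proof of Corollary 1

Sufficiency follows from Theorem 1. For necessity, note that the pair
$$\tfrac1n\big(I(A;Y_2^n|B),\ I(B;Y_1^n|A)\big)$$
lies in $\mathcal R$. By Fano's inequality, each of its limit points dominates $(R_1,R_2)$. By maximality, it converges to $(R_1,R_2)$. Therefore
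$$
\begin{aligned}
I(A;Z|W_1)&\overset{(a)}\le I(A;Z|W_1,B)\overset{(b)}\le I(A;Y_2^n|W_1,B)\\
&=I(A;Y_2^n|B)-I(W_1;Y_2^n|B)=o(n),
\end{aligned}
$$
where (a) uses the independence of $B$ from $(W_1,A)$, and (b) uses degradedness. Weak secrecy now gives $I(A;Z)=o(n)$, and likewise $I(B;Z)=o(n)$. This is (10), so the converse above applies. ∎

## Appendix C. Proof of Theorem 2

Call a pair of nonempty sets $\mathcal A\subseteq\mathcal X_1$, $\mathcal B\subseteq\mathcal X_2$ *transitive* if, for all $a\in\mathcal A$ and $b,b'\in\mathcal B$, there is $a'\in\mathcal A$ with $f(a',b)=f(a,b')$. For $c\subseteq\mathcal X_2^2$, write
$$f(a,c)=\{(f(a,b),f(a,b')):(b,b')\in c\}.$$
We identify a bijection with its graph. Put $\alpha=1/(4|\mathcal X_1||\mathcal X_2|)$.

**Lemma 4.** Let every $f(x_1,\cdot)$ be injective.

1. Let $X_1\sim P_1$ and $X_2\sim P_2$ be independent, and let $f(X_1,X_2)$ be independent of each of them. Then $P_2$ is uniform on its support $\mathcal B$. With $\mathcal A=\{a:P_1(a)\ge4\alpha\}$, the pair $(\mathcal A,\mathcal B)$ is transitive.
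2. Let $(\mathcal A,\mathcal B)$ be transitive, and let $c$ be a non-identity permutation of $\mathcal B$. If $f(a,c)$ is the same for all $a\in\mathcal A$, then $f$ contains a modulo-$p$ channel.

*Proof.* 1) Let $\nu$ be the law of $f(X_1,X_2)$. Independence from $X_1$ and injectivity give $\nu(f(a,b))=P_2(b)$ whenever $P_1(a)>0$.

Fix such an $a$, take $b,b'\in\mathcal B$, and put $v=f(a,b')$. Independence from $X_2$ gives
$$\sum_{a':\,f(a',b)=v}P_1(a')=\nu(v)=P_2(b')>0.$$
So $v=f(a',b)$ for some $a'$ of positive probability, and hence $P_2(b)=\nu(v)=P_2(b')$. The displayed sum therefore equals $1/|\mathcal B|$, and one of its terms is at least $4\alpha$.

2) The common set $f(a,c)$ is a permutation $d$ with $f(a,cb)=d\,f(a,b)$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Replacing $c$ and $d$ by the same power, assume that $c$ has prime order $p$.

Take $b_0$ moved by $c$, and put $b_j=c^jb_0$. Fix $a\in\mathcal A$ and put $v_j=f(a,b_j)$. The $v_j$ are distinct for $0\le j<p$, and $dv_j=v_{j+1\bmod p}$. By transitivity, choose $a_i\in\mathcal A$ with $f(a_i,b_0)=v_i$. Then $f(a_i,b_j)=d^jv_i=v_{i+j\bmod p}$. ∎

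Now assume (3), and suppose that $f$ contains no modulo-$p$ channel. We derive a contradiction in four steps.

### Step 1: Choice of coordinates

Take $U$ from Lemma 3. The two $o(n)$ quantities in (3) remain $o(n)$ when conditioned on $U$. By Markov's inequality, they are uniformly $o(n)$ on a set of values $u$ whose probability tends to one.

The entropy $H(B|U=u)$ is at most $n\log|\mathcal X_2|$ and has mean at least $\rho n-o(n)$. So it is at least $\rho n/2$ with probability bounded away from zero. By the last part of Lemma 3, after halving $\rho$ we may assume that $A$ and $B$ are stable.

By (7),
$$\sum_i[I(A_i;F_i)+I(B_i;F_i)]=o(n).$$
By compactness, for all but $o(n)$ indices the law of $(A_i,B_i)$ is within a uniform $o(1)$ of a law as in Lemma 4(1). Since $\sum_iH(B_i)\ge\rho n$, a positive fraction of these laws have $|\mathcal B|\ge2$.

There are finitely many pairs of subsets. Along a subsequence we thus obtain a fixed transitive pair $(\mathcal A,\mathcal B)$ with $|\mathcal B|\ge2$, a constant $\beta>0$, and at least $2\beta n$ indices $i$ such that:

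- $P(A_i=a)\ge2\alpha$ for all $a\in\mathcal A$;
- the law of $B_i$ tends to the uniform law on $\mathcal B$, uniformly in $i$.

By stability, we can fix $\eta\in(0,\frac12)$ such that, for large $n$, at least $\beta n$ of these indices satisfy $I(A_i;A_{S_{2\eta}})\le\alpha^2/2$. Let $J$ be the set of those indices.

Let $i\in J$ and $r\le2\eta$. By the inequalities of Pinsker and Markov, with probability at least $\frac12$ the law of $A_i$ given $A_{S_r}$ is within total variation $\alpha$ of its unconditional law. So if $A_i'$ is a conditionally independent copy of $A_i$ given $A_{S_r}$, then
$$P(A_i=a,\ A_i'=a')\ge\alpha^2/2\qquad\text{for all }a,a'\in\mathcal A. \tag{12}$$

### Step 2: Stacks of codewords

For fixed $k$, let $\mathbf B$ be a $k\times n$ array whose rows $B^{(1)},\dots,B^{(k)}$ are independent copies of $B$, independent of $A$. Write $\mathbf B_i$ for its $i$th column. The *pattern* of a column records which of its entries are equal. Let $\Pi$ be the list of the patterns of all $n$ columns.

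Let $\mathbf F$ be the array with entries $F_i^{(l)}=f(A_i,B_i^{(l)})$. By injectivity, $\Pi$ is also a function of $\mathbf F$. The rows of $\mathbf F$ are independent given $A$, so
$$I(A;\mathbf F)\le kI(A;F)=o(n). \tag{13}$$
Define
$$\Phi_k(s)=\limsup_n\frac1n\sum_{i\in J}H(\mathbf B_i|\Pi,\mathbf B_{S_s}),$$
and call $s$ *resolving* if $\liminf_{k\to\infty}\Phi_k(s)=0$.

*Every $s\in(t,1)$ is resolving.* Applying (5) to $B$ with $K=B$ gives
$$(s-t)\sum_iH(B_i|B_{S_s})\le H(B|B_{S_t})=o(n).$$
Hence $\Phi_k(s)=0$ for every $k$.

*The value $0$ is not resolving.* We have
$$
\begin{aligned}
H(B^{(1)}|\Pi)&\overset{(a)}=H(F^{(1)}|\Pi,A)\overset{(b)}\ge H(F^{(1)}|\Pi)-o(n)\\
&\overset{(c)}\ge H(F|B)-o(n)\overset{(d)}\ge H(B)-o(n).
\end{aligned}
$$
Here (a) uses independence and injectivity, and (b) uses (13). Step (c) holds because $\Pi$ is a function of $\mathbf B$. Step (d) uses $I(B;F)=o(n)$ and $H(F)\ge H(F|A)=H(B)$.

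Thus $I(B^{(1)};\Pi)=o(n)$. By (7), $\sum_iI(B_i^{(1)};\Pi)=o(n)$. Therefore $\Phi_k(0)\ge\beta\log|\mathcal B|$ for every $k$.

It remains to prove the following for $0\le s<1$:
$$\text{if } s'=1-(1-s)(1-\eta)\text{ is resolving, then so is }s. \tag{14}$$
Indeed, $1-(1-\eta)^j$ lies in $(t,1)$ for large $j$. Applying (14) $j$ times would show that $0$ is resolving, which is the desired contradiction.

### Step 3: The difference between two stacks

Fix $m$ and put $k=m^2$. Below, $\kappa_m$ denotes quantities that do not depend on $n$ and tend to zero as $m\to\infty$.

Let $S=S_s$ and $G=(\Pi,\mathbf B_S)$. Let $\mathbf B'$ be a conditionally independent copy of $\mathbf B$ given $G$, with $(S,\mathbf B,\mathbf B')$ independent of $A$. The two arrays have the same patterns and agree on $S$. Also, $(S,\mathbf B')$ has the same law as $(S,\mathbf B)$. Define
$$c_i=\{(B_i^{(l)},B_i'^{(l)}):1\le l\le k\},\qquad d_i=f(A_i,c_i),$$
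and let $c=(c_i)_{i\le n}$ and $d=(d_i)_{i\le n}$.

Since the patterns agree, $c_i$ is a bijection from the letters of $\mathbf B_i$ to those of $\mathbf B_i'$. By injectivity, $(A_i,d_i)$ determines $c_i$.

*The vector $d$ says little about $A$.* Form $\mathbf F'$ from $A$ and $\mathbf B'$, and put $G'=(\Pi,\mathbf F_S)$. Given $A$, each of $G,G'$ determines the other. So $\mathbf F$ and $\mathbf F'$ are i.i.d. given $(A,G')$. Since $(d,S)$ is a function of $(\mathbf F,\mathbf F',G')$,
$$I(A;d,S)\le I(A;G')+2I(A;\mathbf F|G')\le2I(A;\mathbf F,S)=o(n), \tag{15}$$
where the last step uses (13).

*The vector $c$ can be predicted from a few of its coordinates.* Split the rows of $\mathbf B$ into $m$ blocks of $m$ rows. The blocks are independent given $S$, and $H(c)\le n|\mathcal X_2|^2$. So some block $\mathbf M$ satisfies
$$I(c;\mathbf M|S)\le n|\mathcal X_2|^2/m.$$
Let $\mathbf M'$ be the corresponding block of $\mathbf B'$.

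Apply (5) on $[\eta,2\eta]$ to $c$, conditionally on $S$, and also to $A$. Add the two inequalities and use (15). We obtain $r\in[\eta,2\eta]$ such that a fresh random set $T$ of density $r$ satisfies
$$\sum_iI(c_i;\mathbf M|c_T,S)+\sum_iI(A_i;d,S|A_T)\le\frac{n|\mathcal X_2|^2}{m\eta}+o(n). \tag{16}$$
For $i\in J$,
$$H(c_i|c_T,S)\le I(c_i;\mathbf M|c_T,S)+H(\mathbf M_i'|\mathbf M,c_T,S)+H(c_i|\mathbf M_i,\mathbf M_i'). \tag{17}$$
The first term is controlled by (16).

For the second term, note that $(\mathbf M,c_T,S)$ determines the patterns of $\mathbf M'$ and its columns on $S\cup T$. On $S$ these columns equal those of $\mathbf M$, and at $j\in T$ they are obtained by applying $c_j$. The set $S\cup T$ is independent of $\mathbf M'$ and has density at least $s'$. So the second term, summed over $J$, is at most $n\Phi_m(s')+o(n)$.

For the third term, let $E_i$ be the event that all entries of $\mathbf B_i$ and $\mathbf B_i'$ lie in $\mathcal B$ and that $\mathbf M_i$ contains every letter of $\mathcal B$. Uniformly in $i\in J$,
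$$P(E_i^c)\le|\mathcal B|(1-1/|\mathcal B|)^m+o(1). \tag{18}$$
On $E_i$, the bijection $c_i$ is a permutation of $\mathcal B$ and can be read from $(\mathbf M_i,\mathbf M_i')$. Since $c_i$ takes at most $2^{|\mathcal X_2|^2}$ values, Fano's inequality bounds the third term by $\kappa_m+o(1)$.

Summing (17), we get
$$\limsup_n\frac1n\sum_{i\in J}H(c_i|c_T,S)\le\Phi_m(s')+\kappa_m. \tag{19}$$

### Step 4: The two stacks coincide in most columns

Let $i\in J$ and $K=(d,S,A_T)$. Then $K$ determines $(c_T,S)$. Let $\hat c_i$ be the most likely value of $c_i$ given $K$. Every distribution $P$ satisfies $1-\max P\le H(P)$, so
$$e_i:=P(\hat c_i\ne c_i)\le H(c_i|c_T,S).$$

Draw $A_i'$ from the law of $A_i$ given $A_T$, conditionally independently of everything else. By Pinsker's inequality, the laws of $(A_i,K)$ and $(A_i',K)$ are within total variation
$$\tau_i:=\sqrt{I(A_i;d,S|A_T)}.$$
The event $f(A_i,\hat c_i)\ne d_i$ depends only on $(A_i,K)$ and has probability at most $e_i$. Hence $f(A_i',\hat c_i)\ne d_i$ has probability at most $e_i+\tau_i$. It follows that
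$$P\big(f(A_i',c_i)\ne f(A_i,c_i)\big)\le2e_i+\tau_i. \tag{20}$$

Suppose $E_i$ occurs and $\mathbf B_i\ne\mathbf B_i'$. Then $c_i$ is a non-identity permutation of $\mathcal B$. Since $f$ contains no modulo-$p$ channel, Lemma 4(2) gives $a,a'\in\mathcal A$ with $f(a,c_i)\ne f(a',c_i)$. The pair $(A_i,A_i')$ is independent of $(\mathbf B,\mathbf B')$. So (12) and (20) give
$$\xi_i:=P(\mathbf B_i\ne\mathbf B_i')\le P(E_i^c)+\frac2{\alpha^2}(2e_i+\tau_i).$$
By (16), (18), (19) and concavity of the square root,
$$\limsup_n\frac1n\sum_{i\in J}\xi_i\le\frac4{\alpha^2}\Phi_m(s')+\kappa_m. \tag{21}$$

At most $|\mathcal X_2|!$ columns share any given pattern, whatever the value of $k$. By conditional independence and Fano's inequality,
$$H(\mathbf B_i|G)=H(\mathbf B_i|G,\mathbf B_i')\le h(\xi_i)+\xi_i\log(|\mathcal X_2|!).$$
Now let $m\to\infty$ along a sequence with $\Phi_m(s')\to0$. By (21) and concavity of $h$, we get $\Phi_{m^2}(s)\to0$. This proves (14) and the theorem. ∎

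## Appendix D. Proof of Theorems 3 and 4

We first pass from the noisy output $Z$ to the noiseless vector $F$. Write $Z_{-i}$ for $Z$ without its $i$th letter, and put
$$\Gamma_n=\sum_iI(F_i;Z_i|Z_{-i}).$$

**Lemma 5.** For any code, any $0<\delta\le1$ and $T=S_\delta$,
$$\delta\,\Gamma_n\le L_n+I(W_2;Z_T|A,Z_{T^c}). \tag{22}$$
If $\Gamma_n=o(n)$ and $L_n=o(n)$, then $I(A;F)+I(B;F)=o(n)$.

*Proof.* For a fixed set $T$,
$$
\begin{aligned}
\sum_{i\in T}I(F_i;Z_i|Z_{-i})&\overset{(a)}\le H(Z_T|Z_{T^c})-\sum_{i\in T}H(Z_i|F_i)\\
&\overset{(b)}=I(A,W_2,B;Z_T|Z_{T^c})\\
&\le I(A;Z)+I(W_2;Z_T|A,Z_{T^c})+H(B|W_2).
\end{aligned}
$$
Here (a) holds because conditioning reduces entropy, and (b) because the channel is memoryless. Since $I(A;Z)+H(B|W_2)\le L_n$, averaging over $T$ gives (22).

Distinct values of $F_i$ give distinct laws of $Z_i$. So a law of $F_i$ with $I(F_i;Z_i)=0$ is a point mass. By compactness, for each $\epsilon>0$ there is $K_\epsilon$ such that
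$$H(F_i)\le\epsilon+K_\epsilon I(F_i;Z_i)$$
for every law of $F_i$. Applying this given $Z_{-i}$ yields
$$H(F|Z)\le\sum_iH(F_i|Z_{-i})\le\epsilon n+K_\epsilon\Gamma_n.$$
Thus $H(F|Z)=o(n)$. By (1), $I(A;F)+I(B;F)\le L_n+2H(F|Z)=o(n)$. ∎

In both proofs below, the codes achieve $R_2>0$ and $L_n=o(n)$ along a subsequence. Fano's inequality and $H(B|W_2)\le L_n$ then give
$$H(B)\ge I(B;Y_1^n|A)\ge H(W_2)-o(n)\ge H(W_2,B)-o(n). \tag{23}$$
In particular, $H(B)\ge nR_2/2$ for large $n$.

### A. Proof of Theorem 3

Suppose $L_n=o(n)$ along a subsequence. Replace the outputs $Y_{1i}$, one at a time, by $Z_i$ erased with probability $1-t$. If $R$ denotes the current outputs at the other positions, then
$$
\begin{aligned}
I(B;R,Y_{1i}|A)&=I(B;R|A)+I(B_i;Y_{1i}|R,A)\\
&\le I(B;R|A)+t\,I(B_i;Z_i|R,A)
\end{aligned}
$$
by (4). The last expression is the mutual information after the replacement. Hence $I(B;Z_{S_t}|A)\ge I(B;Y_1^n|A)$, and (23) gives
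$$H(W_2,B|A,Z_{S_t})=o(n). \tag{24}$$

By (22) with $\delta=1-t$, we get $\Gamma_n=o(n)$. Lemma 5 then gives
$$I(A;F)+I(B;F)=o(n). \tag{25}$$
Since $B\to B_{S_t}\to(A,Z_{S_t})$ is a Markov chain, (24) also gives $H(B|B_{S_t})=o(n)$.

All of (3) now holds, so $V$ contains a modulo-$p$ channel by Theorem 2. This proves the first claim. For faithful receivers, the rate $R$ in Lemma 1 is positive, which completes the second. ∎

### B. Proof of Theorem 4

Uniform inputs on a modulo-$p$ channel are balanced and give positive mutual information with the output. So the three cases are exclusive, and case 1 follows from Lemma 1. Case 3 follows from Theorem 1. The achievability in case 2 is (9) with $\Delta_n=\frac17\min\{\omega_n,n^{1/4}\}\sqrt n$.

For the lower bound in case 2, suppose $L_n\le M\sqrt n$ along a subsequence. Let $\lambda=\min V(z|x_1,x_2)>0$, and let $u$ be the uniform law on $\mathcal Z$. Let $\epsilon_n\to0$ be the error probability of user 1.

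Fix $\gamma>0$, and put $\delta=\gamma/\sqrt n$ and $T=S_\delta$. Replace the letters of $Z$ in $T$ by independent uniform letters. The result is an output of the memoryless channel $\tilde V=(1-\delta)V+\delta u$. For each input pair,
$$\sum_z\frac{\tilde V(z|x_1,x_2)^2}{V(z|x_1,x_2)}\le1+\frac{\delta^2}\lambda.$$
By the Cauchy–Schwarz inequality, the decoder of user 1, run on this modified output, has error probability at most
$$\tilde\epsilon_n=\sqrt{\epsilon_ne^{\gamma^2/\lambda}}\to0.$$

So the best estimate of $W_2$ from $(A,Z_{T^c})$ also has error probability at most $\tilde\epsilon_n$. Condition on whether that estimate is correct. If it is, $W_2$ is a function of $(A,Z_{T^c})$. If it is not, $Z_T$ carries at most $|T|\log|\mathcal Z|$ bits. Hence
$$
\begin{aligned}
I(W_2;Z_T|A,Z_{T^c})&\le1+E\big[|T|\mathbf 1_{\text{error}}\big]\log|\mathcal Z|\\
&\le1+\sqrt{\tilde\epsilon_nE|T|^2}\,\log|\mathcal Z|=o(\sqrt n).
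\end{aligned}
$$
Now (22) gives $\limsup\Gamma_n/n\le M/\gamma$. Since $\gamma$ is arbitrary, $\Gamma_n=o(n)$. By Lemma 5, $I(A;F)+I(B;F)=o(n)$.

Finally, $V=\lambda u+(1-\lambda)V'$ for some channel $V'$. So $Z$ can be simulated from $(A,B_{S_t})$ with $t=1-\lambda$. By (23),
$$I(B;B_{S_t})\ge I(B;Z|A)\ge H(B)-o(n).$$
All of (3) holds, and Theorem 2 produces a modulo-$p$ channel. This contradicts the assumption of case 2. ∎

## Appendix E. Proof of Corollary 3

If $\varepsilon_z\ge\varepsilon$, the eavesdropper is degraded and uniform inputs are balanced. Theorem 1 gives $\mathcal C_d=\mathcal R$.

Otherwise, assume by symmetry that $\varepsilon_1=\varepsilon>\varepsilon_z$. Lemma 1 achieves $[0,1-h(\varepsilon)]^2$.

For the converse, consider codes with vanishing error and $L_n=o(n)$. Condition (4) holds, since the channel to $Y_1$ is the channel to $Z$ followed by a noisy binary symmetric channel. The derivation of (25) did not use $R_2>0$, and here $F$ is equivalent to $A\oplus B$. Hence
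$$H(A)\le H(A\oplus B)=H(B)+I(A;F)=H(B)+o(n).$$
By Fano's inequality and $H(B|W_2)=o(n)$,
$$\log|\mathcal W_1|\le\log|\mathcal W_2|+o(n)\le n(1-h(\varepsilon))+o(n). \tag{26}$$
This determines $\mathcal C_d$. If $\varepsilon_1=\varepsilon_2$, that square is all of $\mathcal R$.

It remains to exclude stochastic codes at the corner of $\mathcal R$ when $\varepsilon_1>\max\{\varepsilon_2,\varepsilon_z\}$. Let $N$ be the noise vector at user 1. At the corner, Fano's inequality gives
$$H(B\oplus N|W_2)\le nh(\varepsilon_1)+o(n).$$
Mrs. Gerber's lemma [25] states that
$$H(B\oplus N|W_2)\ge nh\big(\varepsilon_1*h^{-1}(H(B|W_2)/n)\big),$$
where $a*b=a(1-b)+b(1-a)$ and $h^{-1}$ takes values in $[0,\frac12]$. Since $\varepsilon_1<\frac12$, these two bounds force $H(B|W_2)=o(n)$. Likewise $H(A|W_1)=o(n)$.

Weak secrecy then gives $L_n=o(n)$. So (26) applies, and it contradicts $R_1=1-h(\varepsilon_2)>1-h(\varepsilon)$. ∎
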